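# Community Detection in Dynamic Networks with Changing Node Names: Sharp Limits of Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exact recovery thresholds for dynamic block models usually assume that a node can be recognized from one snapshot to the next. This paper determines how much of these thresholds survives when node names are reshuffled at known times. Degrees are logarithmic and memberships are constant throughout. In the first part, the window has fixed length and the edges of a node pair may have any joint law over time. For two symmetric communities, the threshold is a minimum over the cuts of the window: an edge pattern inside the cut contributes its Hellinger divergence, and a pattern crossing the cut contributes its full intensity. The same quantity gives the exponent of the optimal number of errors. The result extends to general block models under a connectivity condition on the overlaps between snapshots, and it is attained in polynomial time once almost exact matchings are supplied. In the second part, edges are redrawn with fixed probability $\eta\in(0,1)$ per step, every snapshot has new names, and the entire past is observed. For two equal communities with edge probabilities $a_n\ln n/n$ and $b_n\ln n/n$, where $a_n\to a>0$, $b_n\to b>0$ and $|a_n-b_n|=n^{-\gamma+o(1)}$, the threshold is $(a+b)/2-\eta\sqrt{ab}=1+\gamma$.

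**Index Terms**—Community detection, stochastic block model, dynamic network, exact recovery, edge persistence, graph matching.

## 1 Introduction

Community detection infers the groups in a network from its edges. When the network is observed repeatedly, pooling the snapshots can reveal memberships that no single snapshot determines.

Moghaddam and Nosratinia [1] quantified this gain for two equal communities. In their multi-observation model, a pair of nodes displays the temporal edge pattern $s$ with probability $a_s\ln n/n$ within a community and $b_s\ln n/n$ across communities. The exact recovery threshold is $\sum_s(\sqrt{a_s}-\sqrt{b_s})^2=2$. In their Markov model, edges are copied from one snapshot to the next, and more copying makes recovery harder.

Both conclusions require knowing which node is which in every snapshot. A contact log recorded under rotating pseudonyms, for example, does not supply this information. A node's old and new names must then be connected through edges that outlive the change of names. A persistent edge thus has two effects: it displaces a fresh observation, but it makes older observations usable.

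### 1.1 Contribution

We determine how far the assumption of fixed names in [1] can be relaxed, for constant memberships and logarithmic degrees.

For the multi-observation model with a fixed window, the threshold becomes

$$\min_S\Big[\sum_{s\subseteq S}\big(\sqrt{a_s}-\sqrt{b_s}\big)^2+\sum_{s\text{ crosses }S}(a_s+b_s)\Big]=2 .$$

Here $S$ ranges over the sets of snapshots that contain the target snapshot and do not separate snapshots sharing their names. The threshold of [1] is the term in which $S$ is the whole window. Any other term can be the only obstruction to recovery.

We prove the corresponding formula for any fixed number of communities with arbitrary positive proportions, along with the optimal error exponent. In this generality, achievability needs a connectivity condition and the lower bound does not. The estimator runs in polynomial time if it is given almost exact matchings.

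For Markov edges with new names in every snapshot, we find the threshold when the *infinite* past is available. With fixed names, any difference between the two edge probabilities eventually suffices. With changing names, there is a floor on the difference that can be resolved exactly, and we determine its exponent. Equality in the thresholds is not treated.

### 1.2 Related Works

With fixed names, the multi-observation model is a labeled stochastic block model (SBM). Its thresholds are given in [1], [2], [3], and for general communities they involve the Chernoff–Hellinger divergence of Abbe and Sandon [4]. Markov edges with fixed names are studied in [1], [5], [6].

The closest works concern correlated SBMs, in which each graph independently subsamples the edges of one parent graph with two symmetric communities. Rácz and Sridhar [7] found the exact matching threshold. Gaudio, Rácz and Sridhar [8] found the exact community recovery threshold for two graphs, and Rácz and Zhang [9] found it for any fixed number of graphs. These works discovered the mechanism behind our first lower bound: nodes that can be neither matched nor classified.

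Their thresholds have two conditions, which are the two extreme cuts in our formula. We allow arbitrary dependence between snapshots, general communities and, for Markov edges, unboundedly many snapshots.

Chai and Rácz [10] gave an efficient matching algorithm for correlated SBMs and deduced efficient community recovery where exact matching is feasible. Combined with their algorithm, our estimator also works where exact matching is infeasible. A minimum over cuts appears, for exact matching of weakly correlated views, in the work of Wang and Hu [11].

Several of our tools are borrowed. Core matchings come from Cullina, Kiyavash, Mittal and Poor [12], and their correctness is a form of the robust asymmetry studied in [13]. Chaining pairwise matchings appears in [9], [14], and growing a matching from seeds in [15]. Spectral clustering followed by iterative correction is used as in [3].

## 2 Edge Evolution with Changing Names

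### 2.1 Multi-observation Model

Fix $k\ge2$ and a window $\mathcal W=\{1,\dots,T\}$. The labels $g:[n]\to[k]$ are deterministic. Community $x$ has $(\rho_x+o(1))n$ nodes, with $\rho_x>0$.

Let $\sigma_{vw}\subseteq\mathcal W$ be the set of times at which $v$ and $w$ are adjacent. A *pattern* is a nonempty subset of $\mathcal W$. The sets $\sigma_{vw}$ are independent over unordered pairs, and their laws depend only on $n$ and the two labels. For every pattern $s$,

$$\mathbb P(\sigma_{vw}=s)=\big(\lambda_{g(v)g(w)}(s)+o(1)\big)\frac{\ln n}{n},\tag{1}$$

where $\lambda_{xz}(s)=\lambda_{zx}(s)\ge0$ are constants. Put $\mu_x(z,s)=\rho_z\lambda_{xz}(s)$. The parameters are known.

The *symmetric model* is that of [1]: $k=2$, $\rho_1=\rho_2=1/2$, and $\lambda_{xz}(s)$ is $a_s$ if $x=z$ and $b_s$ otherwise.

The window is partitioned into known *epochs*. Each epoch $Q$ has a hidden uniform permutation $\pi_Q$, independent of everything else. In the snapshots of $Q$, node $v$ appears under the name $\pi_Q(v)$. An estimator labels the names in a target epoch $Q_0$, and its number of errors is

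$$\mathrm{err}=\min_{\chi}\big|\{v:\hat g(\pi_{Q_0}(v))\ne\chi(g(v))\}\big|,$$

where $\chi$ ranges over permutations of $[k]$. Exact recovery means $\mathbb P(\mathrm{err}=0)\to1$. A single epoch corresponds to fixed names.

A *cut* is a union $S$ of epochs containing $Q_0$; we allow $S=\mathcal W$. A pattern *crosses* $S$, written $s\in\partial S$, if it meets both $S$ and $\mathcal W\setminus S$.

Two epochs are *linked* if, for every community $x$, there are $z$ and a pattern $s$ meeting both epochs with $\mu_x(z,s)>0$. This defines the *link graph* on the epochs.

### 2.2 Markov SBM Graphs

There are two communities of size $n/2$ with constant labels. Let $p=a_n\ln n/n$ and $q=b_n\ln n/n$, where $a_n\to a>0$ and $b_n\to b>0$. Fix $\eta\in(0,1)$.

At each step, every pair independently keeps its state with probability $1-\eta$. Otherwise its state is redrawn, with edge probability $p$ within a community and $q$ across. The resulting sequence of graphs $\mathbf A(t)$ is taken to be stationary. This is the edge rule of [1], [5]. Define

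$$m=\frac{a+b}2,\qquad D=\frac{(\sqrt a-\sqrt b)^2}2,\qquad c=m-\eta\sqrt{ab}=(1-\eta)m+\eta D .\tag{2}$$

## 3 Limits of Community Detection

### 3.1 Multi-observation Model

For a cut $S$, define

$$I(S)=\min_{x\ne y}\ \sup_{0<\alpha<1}\ \sum_{z}\Big[\sum_{s:\,s\cap S\ne\emptyset}\big(\alpha\mu_x(z,s)+(1-\alpha)\mu_y(z,s)\big)-\sum_{s\subseteq S}\mu_x(z,s)^{\alpha}\mu_y(z,s)^{1-\alpha}\Big],\tag{3}$$

and let $I=\min_S I(S)$. In the symmetric model, the function of $\alpha$ in (3) is concave and symmetric about $1/2$. Hence

$$I(S)=\frac12\sum_{s\subseteq S}\big(\sqrt{a_s}-\sqrt{b_s}\big)^2+\frac12\sum_{s\in\partial S}(a_s+b_s).\tag{4}$$

**Theorem 1 (Necessary Condition).** *In model (1), let $S$ be a cut with $I(S)<1$. For every $\varepsilon>0$ and every estimator,*

$$\mathbb P\big(\mathrm{err}\ge n^{1-I(S)-\varepsilon}\big)\to1 .$$

*This holds even if the estimator is also given $g$ and the unpermuted snapshots outside $S$. In particular, if $I<1$, the probability of exact recovery tends to zero.*

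*Proof.* See Appendix A. □

**Theorem 2 (Sufficient Condition).** *Suppose that model (1) is symmetric, or that its link graph is connected. For every $\varepsilon>0$ there is an estimator with*

$$\mathbb P\big(\mathrm{err}\le n^{1-I+\varepsilon}\big)\to1 .$$

*In particular, exact recovery is possible if $I>1$.*

*Fix a spanning tree of the component of $Q_0$ in the link graph. Suppose that for each tree edge we are given a partial matching of names that is correct on $n-o(n)$ nodes with probability tending to one. Then the estimator can be computed in polynomial time. The given matchings may depend on the data in any way.*

*Proof.* See Appendix B. □

**Remark 1.** In the symmetric model, $I$ equals its fixed-name value $I(\mathcal W)$ if and only if every cut satisfies

$$2\sum_{s\in\partial S}\sqrt{a_sb_s}\ \ge\sum_{s:\,s\cap S=\emptyset}\big(\sqrt{a_s}-\sqrt{b_s}\big)^2 .$$

**Remark 2.** Suppose that each snapshot is an epoch and independently deletes each edge of a parent SBM with probability $\xi$. If the parent has parameters $a,b$, a cut with $j$ snapshots has

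$$I(S)=(1-\xi^j)\big(m-\xi^{T-j}\sqrt{ab}\big).$$

This is concave in $j$, so only $j=1$ and $j=T$ matter. These are the two conditions of [8], [9].

**Remark 3.** In general no cut can be omitted. Given a cut $S^*\ne\mathcal W$, set

$$(a_s,b_s)=(2,2),\ (9,1),\ (\tfrac12,\tfrac12)\quad\text{for}\quad s=S^*,\ \mathcal W\setminus S^*,\ \mathcal W,$$

respectively, and set all other intensities to zero. Then $I(S^*)=1/2$ and $I(\mathcal W)=2$. Every remaining cut is crossed by one of the first two patterns and has $I(S)\ge2$. Thus $S^*$ alone prevents exact recovery.

### 3.2 Markov SBM Graphs

**Corollary 1.** *Observe a fixed number $T$ of consecutive snapshots. If the target epoch consists of the last $\ell<T$ snapshots, then*

$$I=\min\big\{(1+(T-1)\eta)D,\ \ (1-\eta)m+\ell\eta D\big\}.\tag{5}$$

*Proof.* Model (1) holds with $(a_s,b_s)=w_s(a,b)$, where $w_s=0$ unless $s$ is an interval. The intervals starting at time $1$ have total weight $1$. Those starting at any given later time have total weight $\eta$. Those containing two given consecutive times have total weight $1-\eta$.

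The cut $\mathcal W$ therefore gives the first term. Any other cut contains the last $j$ times but not the preceding time, for some $j\ge\ell$. By (4), its value is at least $(1-\eta)m+j\eta D$. The target epoch attains this bound with $j=\ell$. □

**Remark 4.** With fixed names, only the first term of (5) is present, and it increases with $\eta$. For $\ell=1$, the second term is $c$, which decreases with $\eta$. When $a\ne b$, the best redrawing rate is

$$\eta^*=\frac{\sqrt{ab}}{\sqrt{ab}+(T-1)D}.$$

For $\eta>\eta^*$, more edge persistence improves recovery. This reverses the fixed-name conclusion of [1].

**Corollary 2.** *In Corollary 1, let every snapshot be an epoch and replace the balanced labels by independent uniform labels. Suppose that $a\ne b$ and $(1-\eta)^2>\alpha_0$, where $\alpha_0\approx0.338$ is Otter's constant. Then exact recovery is possible in polynomial time whenever $I>1$.*

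*Proof.* We use the following result of [10]. Take a symmetric two-community parent SBM with independent uniform labels and edge probabilities that are distinct positive constants times $\ln n/n$. Subsample it twice independently, with a fixed retention probability whose square exceeds $\alpha_0$. Then a polynomial-time algorithm correctly matches $n-o(n)$ nodes with probability tending to one.

Choose retention probability $1-\eta$ and parent parameters $a/(1-\eta)$ and $b/(1-\eta)$. First let $a_n=a$ and $b_n=b$. For each pair, the four outcome probabilities differ by $O(p^2)$ from those of two consecutive Markov snapshots. Given the labels, the total squared Hellinger distance is $O(n^2p^3)=o(1)$. The algorithm therefore matches consecutive snapshots almost exactly.

Independent labels almost surely have limiting proportions $1/2$, so Theorem 2 applies. The corollary is asserted for these constant parameters, which are the ones covered by [10]. □

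The same argument makes the thresholds of [8], [9] attainable in polynomial time when the squared retention probability exceeds $\alpha_0$.

We now remove the bound on the window length. All snapshots $t=0,-1,-2,\dots$ are observed, each is its own epoch, and the target is $t=0$. Assume

$$|a_n-b_n|=n^{-\gamma+o(1)}\quad\text{for a fixed }\gamma\ge0 .\tag{6}$$

**Theorem 3 (Necessary Condition).** *Under (6), if $c<1+\gamma$, then every estimator based on the entire past has $\mathbb P(\mathrm{err}=0)\to0$.*

*Proof.* See Appendix C. □

**Theorem 4 (Sufficient Condition).** *Under (6), if $c>1+\gamma$, then exact recovery is possible from polynomially many snapshots, with no restriction on running time.*

*Proof.* See Appendix D. □

**Remark 5.** When $a=b$ and $c>1$, the smallest contrast that can be resolved exactly is $n^{1-c+o(1)}$. To interpret the exponent, note that a single node that loses all its edges can still be identified by elimination. Ambiguity requires two such nodes in the same step, which has probability about $n^{2-2c}$. Learning a label takes about $n^{2\gamma}$ steps.

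## 4 Numerical Results

Table 1 evaluates the formulas for $a_n=3$ and $b_n=1/3$. These are asymptotic values, not simulations. Exact recovery is possible for entries above one and impossible for entries below one. A single snapshot has exponent $D=2/3$.

**TABLE 1.** Exponents with fixed names and with new names in every snapshot

| $\eta$ | $T=3$, fixed | $T=3$, new | $T=6$, fixed | $T=6$, new | $c$ (entire past, new) |
|---|---|---|---|---|---|
| 0.20 | 0.933 | 0.933 | 1.333 | 1.333 | 1.467 |
| 0.41 | 1.213 | 1.213 | 2.033 | 1.257 | 1.257 |
| 0.60 | 1.467 | 1.067 | 2.667 | 1.067 | 1.067 |
| 0.80 | 1.733 | 0.867 | 3.333 | 0.867 | 0.867 |

At $\eta=0.8$, three snapshots suffice with fixed names, while the entire past does not suffice with changing names.

At $\eta=0.41$, we have $(1-\eta)m<1$, so two consecutive snapshots are below the exact matching threshold of [7]. Nevertheless $(1-\eta)^2>\alpha_0$. With independent labels, Corollary 2 gives polynomial-time exact recovery from three snapshots.

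## 5 Conclusion

When node names change, exact recovery in the symmetric multi-observation model is governed by the cheapest cut of the window. The same holds for general block models with a connected link graph. For Markov edges and constant labels, persistence limits the supply of new information but also determines whether old information can be used. The second effect gives a sharp limit that no number of snapshots overcomes. The boundary cases, and polynomial-time recovery at weak persistence, are not settled here.

## APPENDIX A: PROOF OF THEOREM 1

In Appendices A and B, $G$ denotes the graph of pairs with $\sigma_{vw}\ne\emptyset$. Edges and neighbors refer to $G$ unless an epoch is specified.

Let $\psi(d,\mu)=d\ln(d/\mu)-d+\mu$, with $\psi(0,\mu)=\mu$ and $\psi(d,0)=\infty$ for $d>0$. For a nonnegative vector $d$ indexed by $z\in[k]$ and patterns $s\subseteq S$, put

$$J_x^S(d)=\sum_z\Big[\sum_{s\subseteq S}\psi\big(d(z,s),\mu_x(z,s)\big)+\sum_{s\in\partial S}\mu_x(z,s)\Big].$$

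**Lemma 1.** $I(S)=\min_{x\ne y}\min_d\max\{J_x^S(d),J_y^S(d)\}$.

*Proof.* Fix $x\ne y$. The maximum is infinite unless $d$ vanishes wherever $\mu_x\mu_y=0$. Reducing a coordinate that exceeds $\max(\mu_x,\mu_y)$ to that value decreases both functions. We may therefore restrict $d$ to a compact box on which both functions are continuous and convex. The minimax theorem gives

$$\min_d\max\{J_x^S,J_y^S\}=\max_{\alpha\in[0,1]}\min_d\big[\alpha J_x^S+(1-\alpha)J_y^S\big].$$

The inner minimum is continuous in $\alpha$. For $0<\alpha<1$, it is attained at $d=\mu_x^\alpha\mu_y^{1-\alpha}$ and equals the sum in (3). □

Fix $x,y,d$ attaining the minimum in Lemma 1. Fix a set $H$ consisting of $\lfloor n/\ln^3n\rfloor$ nodes from each of the communities $x$ and $y$.

**Definition 1.** A node $u\in H$ is a *candidate* if its edges to $[n]\setminus H$ satisfy two conditions:

- None has a pattern crossing $S$.
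- For every $z$ and $s\subseteq S$, exactly $\lfloor d(z,s)\ln n\rfloor$ have pattern $s$ and end in community $z$.

A candidate is *separated* if it has no neighbor in $H$ and shares no neighbor with another candidate. Let $Z$ be the set of separated candidates.

**Lemma 2.** *With probability tending to one, $Z$ contains at least $n^{1-I(S)-o(1)}$ nodes from each of the communities $x$ and $y$.*

*Proof.* The edge counts from $u$ to each community outside $H$ are multinomial. Both $\mu_x$ and $\mu_y$ are positive wherever $d$ is positive. Stirling's formula therefore shows that $u$ is a candidate with probability

$$n^{-J^S_{g(u)}(d)+o(1)}\ge n^{-I(S)-o(1)} .$$

These events are independent over $u\in H$. Since $I(S)<1$, each of the two communities contains at least $n^{1-I(S)-o(1)}$ candidates with probability tending to one.

Condition on the set of candidates. Their edge sets to $[n]\setminus H$ remain independent. Each has expected size $O(\ln n)$ and a law invariant under permutations within the communities outside $H$. Thus two given candidates share a neighbor outside $H$ with probability $O(\ln^2n/n)$.

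The edges within $H$ are unaffected by the conditioning. A given candidate therefore fails to be separated with probability $O(|H|\ln^2n/n)=o(1)$. Markov's inequality, applied in each community, completes the proof. □

For distinct $u,v\in Z$, define a *switch*. Exchange between $u$ and $v$ all their edges with patterns contained in $S$. For every epoch $Q\subseteq S$, replace $\pi_Q$ by $\pi_Q\circ(u\,v)$. The neighborhoods of $u$ and $v$ are disjoint, so no moved edge lands on an occupied pair. The switch has three properties.

1. *It preserves the observations.* Neither node has a crossing edge. Hence all their edges visible in $S$ move together with their names. The labels $g$ and the snapshots outside $S$ do not change.

2. *It preserves the probability of the configuration.* By Definition 1, each of $u,v$ retains its number of edges of each pattern to each community. The permutations are uniform.

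3. *It preserves $Z$.* The candidates and the edges within $H$ do not change. The neighborhoods of nodes in $Z$ remain disjoint and have the same union. The neighborhoods of the other candidates do not change.

The switch is an involution, and it exchanges the true labels of two names in the target epoch.

Let $N$ be the smaller of the two community counts in $Z$. Using a rule that depends only on $Z$, form $N$ disjoint pairs with one node from each community. Switch each pair independently with probability $1/2$. By the three properties, this changes neither the law of the configuration nor the estimator's input.

Condition on the original configuration and on any internal randomness of the estimator. For each fixed relabeling $\chi$, each pair produces an error with probability at least $1/2$, independently of the other pairs. Hoeffding's inequality and a union bound show that $\mathrm{err}<N/4$ has conditional probability at most $k!\,e^{-N/8}$. Lemma 2 now proves the theorem. □

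## APPENDIX B: PROOF OF THEOREM 2

We may assume $I>0$, since otherwise the error bound is trivial. Taking $S=\mathcal W$ in (3) then shows that

$$\Delta=\min_{x\ne y}\|\mu_x-\mu_y\|_1>0 .$$

We may also assume that the link graph is connected. Indeed, in the symmetric model no pattern of positive intensity crosses the component of $Q_0$. Discarding the other components preserves $I(S)$ for every remaining cut, so it cannot decrease $I$.

### B.1 Properties of the union graph

All edge probabilities in $G$ are at most $p_0=C\ln n/n$ for some constant $C$. Let $r=\lceil\sqrt{\ln n}\rceil$. The *profile* of $v$ is

$$d_v(z,s)=\frac{|\{w:g(w)=z,\ \sigma_{vw}=s\}|}{\ln n}.$$

Given a constant $\varepsilon_0>0$, call $v$ *typical* if $\|d_v-\mu_{g(v)}\|_1\le\varepsilon_0$.

**Lemma 3.** *In any model (1), for each $\varepsilon_0>0$ there is $\theta\in(0,1)$ such that the following hold with probability $1-n^{-\omega(1)}$.*

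*(a) Let $V\subseteq[n]$ and let $\phi:V\to[n]$ be injective. Suppose that each $v\in V$ with $\phi(v)\ne v$ has at least $r$ neighbors $w\in V$ for which $\phi(v)\phi(w)\in G$. Then $\phi$ is the identity on $V$. In particular, distinct nodes have fewer than $r$ common neighbors.*

*(b) Every set $U$ with $|U|\le\theta n$ spans at most $\varepsilon_0|U|\ln n$ edges.*

*(c) At most $n^{1-\theta}$ nodes are atypical, and every node has fewer than $r$ atypical neighbors.*

*Proof.* (a) There are at most $n^{2j}$ choices for a set $M$ of $j\ge1$ moved nodes and their images. By injectivity, all fixed points lie outside $M\cup\phi(M)$. Extend $\phi$ by the identity to every such node.

A violation gives at least $rj/2$ pairs $f$ meeting $M$ with $f,\phi(f)\in G$. At most $j/2$ of them satisfy $\phi(f)=f$. Each remaining couple $\{f,\phi(f)\}$ intersects at most two others. Hence at least $L=\lceil(r-1)j/6\rceil$ couples are mutually disjoint. For large $n$, this has probability at most

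$$\binom{jn}{L}p_0^{2L}\le(enp_0^2)^L\le n^{-L/2}.$$

The union bound is $\sum_{j\ge1}n^{2j-(r-1)j/12}=n^{-\omega(1)}$. For the last assertion, map one node to the other and fix their common neighbors.

(b) A set of size $j\le\theta n$ spans at least $L=\lceil\varepsilon_0j\ln n\rceil$ edges with probability at most

$$(ej^2p_0/L)^L\le(eC\theta/\varepsilon_0)^L\le n^{-2j},$$

provided $\theta$ is small. Only sizes $j>\varepsilon_0\ln n$ can violate the claim. Sum over at most $n^j$ sets of each such size.

(c) Fix a set $R$ of $r$ nodes and a node $v\notin R$. If $w\in R$ is atypical, its profile counted outside $R\cup\{v\}$ deviates from $\mu_{g(w)}$ by more than $\varepsilon_0/2$, since $r=o(\ln n)$.

These deviation events are independent of one another and of the edges from $v$ to $R$. Chernoff's bound gives each probability at most $n^{-2\theta}$, after decreasing $\theta$. Thus some node has $r$ atypical neighbors with probability at most $n(np_0n^{-2\theta})^r=n^{-\omega(1)}$.

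Likewise, the number $Y$ of atypical nodes satisfies $\mathbb E\binom Yr\le\binom nr n^{-2\theta r}$. Markov's inequality gives $\mathbb P(Y>n^{1-\theta})\le(en^{-\theta})^r$. □

### B.2 Matching the typical nodes

For two linked epochs, call an edge *shared* if its pattern meets both. Choose $\kappa>0$ such that, for every linked pair and every $x$, the sum of $\mu_x(z,s)$ over all $z$ and all such patterns is at least $2\kappa$. If $\varepsilon_0\le\kappa/4$, every typical node has at least $\kappa\ln n$ shared edges.

A partial matching between the names of the two epochs *preserves* an edge of the first epoch if it maps it to an edge of the second. It is a *core matching* if every matched name has at least $r$ preserved edges. By Lemma 3(a), every core matching is correct wherever it is defined.

**Lemma 4.** *Let $\varepsilon_0\le\kappa/4$. On the event of Lemma 3, the following hold for linked epochs and large $n$.*

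*(a) The largest core matching contains every typical node and every node with at least $2r$ shared edges.*

*(b) From any partial matching that is correct on at least $(1-\theta/4)n$ nodes, a core matching containing every typical node can be computed in polynomial time.*

*Proof.* (a) Every listed node has at least $r$ shared edges to typical nodes, by Lemma 3(c). The true matching on these nodes is therefore a core matching. The union of two core matchings is again one, because both are correct.

(b) First, repeatedly delete matched names with fewer than $r$ preserved edges. Let $B$ consist of the atypical nodes and the nodes not correctly matched at the start. Then $|B|\le\theta n/2$.

When a node outside $B$ is deleted, it has at least $\kappa\ln n-r$ neighbors in $B$ or among previously deleted nodes. If $B$ is empty, nothing is deleted. Otherwise, suppose that $|B|$ nodes outside $B$ are deleted. The first $|B|$ of them, together with $B$, span at least $|B|(\kappa\ln n-r)$ edges. This contradicts Lemma 3(b). We thus obtain a core matching that omits at most $\theta n$ nodes.

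Next, repeatedly add any pair of unmatched names that would have at least $r$ preserved edges. The matching remains a core matching and hence remains correct.

Let $U$ be the set of typical nodes left unmatched at the end. Each has fewer than $r$ shared edges to matched nodes, and fewer than $r$ atypical neighbors. It therefore has at least $\kappa\ln n-2r$ neighbors in $U$. Lemma 3(b) forces $U=\emptyset$. □

Fix $\varepsilon_0=\min\{\kappa/4,\Delta/40\}$ and work on the event of Lemma 3. Apply Lemma 4 along a spanning tree of the link graph, using part (b) if matchings are supplied.

Call a node an *anchor* if it is matched along every tree edge. Every typical node is an anchor. The estimator knows the name of each anchor in every epoch, and hence the pattern between any two anchors. All remaining steps take polynomial time.

### B.3 Labeling the typical nodes

**Lemma 5.** *With probability tending to one, the anchors can be labeled in polynomial time so that all typical nodes are correct, up to one permutation of $[k]$ that preserves $\rho$ and $\lambda$.*

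*Proof.* For each pattern $s$, form its indicator matrix on the anchors. Let $M$ be the horizontal concatenation of these matrices. Define $\bar M$ likewise, with entries $\lambda_{g(v)g(w)}(s)\ln n/n$.

An adjacency matrix with independent edges of probability $O(\ln n/n)$ is within $O(\sqrt{\ln n})$ of its mean in operator norm, with probability tending to one [16, Theorem 5.2]. Apply this to the full matrix of each pattern. Passing to a submatrix cannot increase the norm, even if the submatrix is chosen from the data. Together with (1), this gives

$$\|M-\bar M\|=o(\ln n).\tag{7}$$

The matrix $\bar M$ has $k$ distinct rows, at mutual distances $\Omega(\ln n/\sqrt n)$. A best rank-$k$ approximation $\hat M$ of $M$ satisfies

$$\|\hat M-\bar M\|_F\le2\sqrt{2k}\,\|M-\bar M\|=o(\ln n).$$

Try all choices of $k$ rows of $\hat M$ as centers, replacing each row by its nearest center. Keep the resulting matrix $\check M$ closest to $\hat M$ in Frobenius norm. Choosing the most accurate row in each community shows that $\|\check M-\hat M\|_F\le2\|\hat M-\bar M\|_F$.

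Thus all but $o(n)$ rows of $\check M$ are within a third of the minimum row separation from their rows in $\bar M$. Among these rows, different communities have different centers. There are only $k$ centers, so the clustering has $o(n)$ errors.

By (7), the cluster proportions and normalized pattern densities converge to $(\rho,\lambda)$ up to a permutation. Label the clusters to give the best fit to $(\rho,\lambda)$. For large $n$, the remaining permutation preserves these parameters. Typicality and the profile events in B.4 are invariant under such a permutation, so we take it to be the identity.

Now repeat the following step $\lceil\log_2n\rceil$ times. Compute each anchor's profile from the other anchors and their current labels. Simultaneously give each anchor the label $x$ whose $\mu_x$ is nearest in $\ell_1$.

Let $F$ and $F'$ be the mislabeled typical nodes before and after one step. If a typical node $v$ has $j$ neighbors in $F$, its computed profile is within $\varepsilon_0+2(r+j)/\ln n$ of $\mu_{g(v)}$. An error requires distance at least $\Delta/2$. Hence every node in $F'$ has at least $(\Delta/5)\ln n$ neighbors in $F$. In particular, $F=\emptyset$ implies $F'=\emptyset$.

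Suppose $0<|F|=o(n)$ and $|F'|>|F|/2$. Choose $F''\subseteq F'$ of size $\lceil|F|/2\rceil$. Then $F\cup F''$ has at most $3|F''|$ nodes and spans at least $(\Delta/10)|F''|\ln n$ edges. This contradicts Lemma 3(b). Each step therefore at least halves $|F|$, and $F$ is empty at the end. □

### B.4 Labeling every node

Call two names in different epochs *tied* if at least $r$ anchors are adjacent to both, in their respective epochs. By Lemma 3(a), tied names belong to the same node.

Start from the target name of a node $v$. Let $S$ be the union of the epochs reached by chains of ties, including $Q_0$. Then $S$ is a cut, and the estimator knows $\sigma_{vw}\cap S$ for every anchor $w$. From these sets and the anchor labels, compute a profile $\hat d_v$ indexed by patterns contained in $S$.

For an epoch inside $S$ and an epoch outside $S$, fewer than $r$ edges from $v$ to anchors meet both. Otherwise the two names would be tied. Moreover, $v$ has fewer than $r$ atypical neighbors, and these include all its neighbors that are not correctly labeled anchors. Uniformly in $v$, we obtain

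$$\sum_z\sum_{s\in\partial S}d_v(z,s)=o(1),\qquad\big\|\hat d_v-d_v|_S\big\|_1=o(1),\tag{8}$$

where $d|_S$ denotes the coordinates with $s\subseteq S$.

Fix $\beta$ with $\max\{0,I-\varepsilon\}<\beta<I$, and put

$$\mathcal K_x^S=\{d:J_x^S(d)\le\beta\}.$$

For each $S$, these sets are compact, possibly empty, and pairwise disjoint by Lemma 1. Choose $\zeta>0$ so that, for every $S$, distinct nonempty sets are at $\ell_1$ distance greater than $4\zeta$.

Give $v$ the label $x$ whose $\mathcal K_x^S$ is nearest to $\hat d_v$, choosing arbitrarily if all are empty. Distances need only be computed to accuracy $\zeta/2$. This can be done with finite nets that do not depend on $n$.

There is $\xi>0$ with the following property for all $x,S$. If a nonnegative vector $d$ is within $\xi$ of $\mathcal K_x^{\mathcal W}$ and its crossing coordinates sum to at most $\xi$, then $d|_S$ is within $\zeta$ of $\mathcal K_x^S$. Otherwise, a sequence of counterexamples with $\xi\to0$ would have a limit point $d^*\in\mathcal K_x^{\mathcal W}$ with zero crossing coordinates. But then

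$$J_x^S(d^*|_S)\le J_x^{\mathcal W}(d^*)\le\beta,$$

a contradiction.

By (8), for large $n$ the node $v$ can be mislabeled only if $d_v$ is at distance at least $\xi$ from $\mathcal K_{g(v)}^{\mathcal W}$. For $g(v)=x$ and every real vector $f$, independence and (1) give

$$\frac1{\ln n}\ln\mathbb E\,n^{\langle f,d_v\rangle}\to\sum_{z,s}\mu_x(z,s)\big(e^{f(z,s)}-1\big).$$

This limit is finite everywhere, and its Legendre transform is $J_x^{\mathcal W}$. The Gärtner–Ellis upper bound [17, Theorem 2.3.6] then gives probability at most $n^{-\beta+o(1)}$ to any closed set on which $J_x^{\mathcal W}\ge\beta$.

The expected number of nodes whose profiles permit an error is thus at most $n^{1-\beta+o(1)}$. Since $\beta>I-\varepsilon$, Markov's inequality proves the theorem. □

## APPENDIX C: PROOF OF THEOREM 3

First suppose that $c<1$. Apply Theorem 1 to the window $\{-1,0\}$ and the cut $S=\{0\}$, for which $I(S)=c$. That theorem allows the estimator to know $g$ and the unpermuted graph $\mathbf A(-1)$. By the Markov property, it can then simulate all earlier observations. Exact recovery is therefore impossible even from the entire past.

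It remains to treat $1\le c<1+\gamma$. Here $\gamma>0$, so $a=b$ and $c=(1-\eta)a$. Choose

$$2(c-1)<\beta<2\gamma,\qquad T=\lceil n^\beta\rceil,\qquad\delta=|a_n-b_n| .$$

**Lemma 6.** *Let $h=\lceil\ln^2n\rceil$ and $T=n^{O(1)}$. Consider the couples $(\mathbf A(t-1),\mathbf A(t))$ for multiples $t$ of $h$ in $(-T,0]$. Their joint law is within $o(1)$ in total variation of that of independent copies.*

*Proof.* Except with probability at most $Tn^2(1-\eta)^{h-1}$, every pair is redrawn in each gap between successive couples. Conditional on this event, the couples are independent and have their original marginal law. □

**Definition 2.** A pair $\{u,v\}$ from opposite communities is *swappable at time $t$* if no node outside the pair has a neighbor in $\{u,v\}$ at both times $t-1$ and $t$.

**Lemma 7.** *With probability tending to one, at least $\ln n$ distinct pairs are swappable at some time in $(-T,0]$.*

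*Proof.* Let $N_t$ count the pairs swappable at time $t$. For a given pair, each other node violates Definition 2 with probability $(2c+o(1))\ln n/n$, independently. Hence $\mathbb EN_t=n^{2-2c+o(1)}$.

Suppose two swappable pairs cover $j\in\{2,3,4\}$ nodes. Then no edge between these nodes and the other $n-j$ nodes is present at both times. That event has probability $n^{-jc+o(1)}$. Since $c\ge1$,

$$\mathbb EN_t^2\le\sum_{j=2}^4n^{j(1-c)+o(1)}=n^{2-2c+o(1)}.$$

Cauchy–Schwarz gives $\mathbb P(N_t\ge1)\ge n^{2-2c-o(1)}$.

Pass to the independent couples of Lemma 6. With probability tending to one, at least $n^{\beta-2(c-1)-o(1)}$ of them contain a swappable pair. Choose one such pair uniformly from each of these couples. By symmetry, the choices are independent and uniform among the $n^2/4$ pairs from opposite communities. The first $\lceil\ln n\rceil$ choices are distinct with probability tending to one. □

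For a pair swappable at $t$, define a *switch at $t$*. At every time $t'\in[t,0]$, exchange $u$ and $v$ in $\mathbf A(t')$ and replace $\pi_{t'}$ by $\pi_{t'}\circ(u\,v)$. This preserves all observations and exchanges the true labels of two target names.

Given the graphs and permutations at times at most $-T$, the remaining configuration space is finite. Probabilities of individual configurations below are conditional on that past.

**Lemma 8.** *With probability tending to one, every available switch at a time in $(-T,0]$ multiplies the probability of the configuration by at least $1/3$.*

*Proof.* With probability tending to one, all degrees in these snapshots are at most $\ln^2n$.

Consider first the transition from $t-1$ to $t$. The switch changes it only for nodes $w\notin\{u,v\}$ adjacent to $u$ or $v$ at time $t$. There are at most $2\ln^2n$ such nodes. For each, both $uw$ and $vw$ were absent at time $t-1$, so the transition probability changes by a factor $1+O(\delta)$. The product of these factors is $1+o(1)$.

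The later transitions contribute a factor $\Lambda_{uvt}$, which we define whether or not the pair is swappable. It is the likelihood ratio obtained by evaluating the transitions of the $2(n-2)$ pairs $uw,vw$ with $p$ and $q$ interchanged.

Write the ratio for one transition as $1+X$. The transition probabilities from state zero are $(1-\eta p,\eta p)$, and those from state one are $(\eta(1-p),1-\eta+\eta p)$, with $q$ in place of $p$ across communities. Conditional on either preceding state, therefore,

$$\mathbb EX=0,\qquad|X|=O(\delta),\qquad\mathbb EX^2=O(\delta^2\ln n/n).$$

Since $h\delta\to0$, Taylor's formula gives

$$\mathbb E(1+X)^{-h}\le1+O(h^2\delta^2\ln n/n).$$

There are at most $2nT$ transitions. Iterated conditioning and $\beta<2\gamma$ yield

$$\mathbb E\Lambda_{uvt}^{-h}\le\exp\big(O(Th^2\delta^2\ln n)\big)=1+o(1).$$

Thus $\mathbb P(\Lambda_{uvt}<1/2)\le2^{1-h}$ for large $n$. A union bound over at most $n^2T$ triples completes the proof. □

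Let $\mathcal G$ be the intersection of the events in Lemmas 7 and 8, and let $\mathcal E$ be the event that the estimator is exactly correct. Condition on the past up to time $-T$ and on the estimator's internal randomness.

For each configuration $\omega\in\mathcal E\cap\mathcal G$ and each pair that is swappable in $(-T,0]$, switch that pair at its latest swappable time. Call the result $\omega'$. We claim that $\omega'$ determines both the pair and $\omega$.

The estimator has the same output on $\omega$ and $\omega'$. This output differs from the true partition in $\omega'$ by an exchange of two names. For $n\ge6$, those two names are unique, and the permutation $\pi_0$ in $\omega'$ identifies $\{u,v\}$.

At every time, the switch preserves the set of outside nodes adjacent to $\{u,v\}$. Hence it preserves the pair's latest swappable time. Switching again at that time recovers $\omega$, which proves the claim.

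Summing the probabilities of the distinct images and then removing the conditioning gives

$$\frac{\ln n}{3}\,\mathbb P(\mathcal E\cap\mathcal G)\le1 .$$

Since $\mathbb P(\mathcal G)\to1$, we conclude that $\mathbb P(\mathcal E)\to0$. □

## APPENDIX D: PROOF OF THEOREM 4

If $a\ne b$, then $\gamma=0$ and $D>0$. For a sufficiently large fixed $T$, Corollary 1 with $\ell=1$ gives $I=c>1$. Theorem 2 applies.

Now let $a=b$, so that $c=(1-\eta)a$. Choose $2\gamma<\beta<2(c-1)$ and use the last $T=\lceil n^\beta\rceil$ snapshots.

**Lemma 9.** *Two consecutive snapshots can be matched exactly with failure probability at most $n^{2-2c+o(1)}$.*

*Proof.* The two epochs are linked, and Lemmas 3 and 4 do not require $I>0$. With probability $1-n^{-\omega(1)}$, the largest core matching is correct and includes every node with at least $2r$ shared edges. If at most one node is omitted, elimination completes the matching.

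For two given nodes, their numbers of shared edges to the other $n-2$ nodes are independent. Each is a sum of independent indicators with total mean $(c+o(1))\ln n$. Since $r=o(\ln n)$, Chernoff's bound shows that each is below $2r$ with probability at most $n^{-c+o(1)}$. A union bound over the two nodes proves the lemma. □

Since $\beta<2(c-1)$, all $T$ snapshots can be aligned correctly with probability tending to one. By Lemma 6, every $h$-th snapshot gives, up to vanishing total variation, $L=n^{\beta-o(1)}$ independent SBM graphs with the same labels.

Maximize their likelihood over balanced partitions. Every wrong partition is obtained by exchanging $j$ nodes from each community, for some $1\le j\le n/4$. There are at most $n^{2j}$ such partitions, and each changes the edge law of $2j(n-2j)\ge jn$ pairs.

The Bhattacharyya coefficient for one changed pair, over all $L$ graphs, is at most $\exp(-L(\sqrt p-\sqrt q)^2/2)$. By (6), $(\sqrt p-\sqrt q)^2=n^{-1-2\gamma+o(1)}$. The probability that some wrong partition has likelihood at least that of the true one is therefore at most

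$$\sum_{j\ge1}n^{2j}\exp\big(-j\,n^{\beta-2\gamma-o(1)}\big)\to0 .$$

Expressing the recovered partition in the names of snapshot $0$ completes the proof. □
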